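# A $d^{d/4}$ Sample Threshold for Wasserstein Robust Quickest Detection of Low-Rank Changes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distributionally robust (DR) CuSum test of Xie, Liang and Veeravalli detects a change from a known distribution $Q$ on $\mathbb R^d$ by guarding against a Wasserstein ball around $n$ samples of the post-change distribution $P$. The sample size that it requires is studied under three assumptions with dimension-free constants: $Q$ has a Lipschitz score, $P$ and $Q$ satisfy Talagrand's inequality, and $\mathsf{KL}(P\|Q)$ is bounded. The existing delay guarantee then needs $n\ge(d/C)^{d/2}$.

For changes of bounded rank, such as mean shifts, it is shown that with high probability the delay is at least a constant times $dn^{-4/d}\log\gamma$, as the mean time to false alarm $\gamma$ grows. This holds for every $n$, every radius and every Wasserstein order in $[1,2]$. The same bound holds for the worst-case delay of every stopping time over any such ball containing $P$.

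Conversely, suppose that the order is two, the relative Fisher information is bounded, and $d\to\infty$ with $dn^{-4/d}$ bounded. For changes of any rank, the information number governing the minimax delay over the smallest ball containing $P$ is determined up to $o(1)$. It approaches $\mathsf{KL}(P\|Q)$ when $dn^{-4/d}\to0$, so the exponent $d/4$ is sharp. The main tool is a Pythagorean formula for the Wasserstein distance to an empirical measure.

## 1. Introduction

In quickest change detection (QCD) with known pre- and post-change distributions $Q$ and $P$, the CuSum test is optimal. Its delay is asymptotic to $\log\gamma/\mathsf{KL}(P\|Q)$ when the mean time to false alarm is $\gamma$ (Page 1954; Lorden 1971; Moustakides 1986). Minimax robust QCD replaces $P$ by an uncertainty set and runs CuSum with a least favorable distribution (LFD) (Unnikrishnan, Veeravalli, and Meyn 2011; Molloy and Ford 2017).

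Xie, Liang, and Veeravalli (2023), henceforth XLV, take this set to be a Wasserstein ball of order $s$ and radius $r$ around the empirical measure $\widehat P_n$ of $n$ training samples. Under transportation-cost inequalities, their Lemma 4.2 bounds the first-order delay by
$$\frac{2c\log\gamma}{(\mathsf W_s(P,Q)-2r)^2},\tag{1.1}$$
provided that the ball contains $P$ and $2r<\mathsf W_s(P,Q)$. Empirical measures converge slowly, on the scale $\sqrt d\,n^{-1/d}$ (Dudley 1969; Kloeckner 2018). For a change of bounded size, (1.1) therefore needs $n\ge(d/C)^{d/2}$; see Remark 3.1. We ask how far this requirement can be lowered.

Two lines of work suggest that it is pessimistic. In distributionally robust learning, radii far too small to cover $P$ often give guarantees free of the curse of dimensionality (Blanchet, Kang, and Murthy 2019; Gao 2023). Also, in fixed dimension $d\ge5$, quadratic transport costs and their dual potentials converge at the faster rate $n^{-2/d}$, the latter up to logarithms (Manole and Niles-Weed 2024; González-Sanz, Mordant, and Sheng 2026). Neither line answers the question. The first concerns prescribed loss classes, whereas the DR-CuSum score has about $n$ fitted parameters. The second has dimension-dependent constants.

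The closest high-dimensional results are in rate-distortion theory and information-constrained transport (Kostina and Verdú 2012; Saldi, Linder, and Yüksel 2015; Bai, Wu, and Özgür 2020). They treat memoryless sources or a Gaussian marginal, and describe optimal codes or couplings. Here we need the squared distance to one random sample, with additive error $o(1)$, simultaneously for all candidate LFDs.

Our proof borrows the mutual information converse of that theory and the soft-covering method (Wyner 1975; Han and Verdú 1993). Pythagorean decompositions through a conditional mean appear in Freirich, Michaeli, and Meir (2021). The half step along the score in Section 4 has the form of the half-denoising map of Hyvärinen (2024).

Under Assumption 2.1 below, we obtain the following results.

1. For changes of bounded rank, the DR-CuSum test has delay at least of order $dn^{-4/d}\log\gamma$ with high probability, whatever the radius and the order $s\in[1,2]$. No stopping time does better in the worst case over a ball containing $P$ (Theorem 3.1).
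2. When $dn^{-4/d}$ is bounded and $d\to\infty$, $\mathsf W_2^2(\mu,\widehat P_n)$ equals a constant plus $\mathsf W_2^2(\mu,P^\flat)+o(1)$, where $P^\flat$ is an explicit deformation of $P$. This holds in probability, uniformly over $\mu$ with bounded $\mathsf{KL}(\mu\|Q)$ (Theorem 4.1).
3. In the same regime, with $s=2$ and bounded relative Fisher information, we determine the information number of the smallest ball containing $P$ up to $o(1)$, and give a computable radius attaining it (Theorem 5.1). Recentering the ball removes the loss throughout this regime (Corollary 5.1).

Section 2 fixes the setting, and Sections 3–5 prove these results in turn. Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Problem Setup

Independent observations $X_1,X_2,\ldots$ in $\mathbb R^d$, $d\ge2$, have law $Q$ before an unknown time $\nu$ and law $P$ from then on. Let $\mathcal C(\gamma)$ be the set of stopping times with $\mathbb E_\infty\tau\ge\gamma$. For a post-change law $\mu$, Lorden's delay is
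$$\mathsf{WADD}^\mu(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E^\mu_\nu[(\tau-\nu+1)^+\mid X_1,\ldots,X_{\nu-1}].$$

### 2.1. The DR-CuSum Test

Let $\omega_1,\ldots,\omega_n$ be independent training samples from $P$. With the Euclidean metric, $s\in[1,2]$ and $r>0$, put
$$\mathcal P_n=\{\mu:\mathsf W_s(\mu,\widehat P_n)\le r\},\qquad I_n(r)=\min_{\mu\in\mathcal P_n}\mathsf{KL}(\mu\|Q).$$
By XLV (Theorem 3.1), the minimizer $P^*$ has log-likelihood ratio
$$f(x)=\log\frac{dP^*}{dQ}(x)=\max_i\{u_i-\lambda|x-\omega_i|^s\}.\tag{2.1}$$
Here $(\lambda,u)$ maximizes, over $\lambda\ge0$ and $u\in\mathbb R^n$,
$$-\lambda r^s+\frac1n\sum_iu_i-\log\mathbb E_Q\exp\max_i\{u_i-\lambda|X-\omega_i|^s\},\tag{2.2}$$
and $u$ is shifted so that $\mathbb E_Qe^f=1$. The test $\tau_{\rm DR}$ stops when $S_j=S_{j-1}^++f(X_j)$, $S_0=0$, reaches a threshold $b>0$.

We also use the following results of XLV. Every $\mu\in\mathcal P_n$ satisfies $\mathbb E_\mu f\ge I_n(r)$. If $I_n(r)>0$, then
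$$\inf_{\tau\in\mathcal C(\gamma)}\sup_{\mu\in\mathcal P_n}\mathsf{WADD}^\mu(\tau)=\frac{\log\gamma}{I_n(r)}(1+o(1)),\tag{2.3}$$
and $\tau_{\rm DR}$ attains this value. If $I_n(r)=0$, then $Q\in\mathcal P_n$ and the left side is at least $\gamma$. As in XLV, the limit $\gamma\to\infty$ is always taken first, with the training sample fixed.

**Lemma 2.1.** *If the thresholds are chosen so that $\tau_{\rm DR}\in\mathcal C(\gamma)$, and $P$ has a finite second moment, then*
$$\liminf_{\gamma\to\infty}\frac{\mathsf{WADD}^P(\tau_{\rm DR})}{\log\gamma}\ge\frac1{(\mathbb E_Pf)^+}.$$

*Proof.* If $f\equiv0$, the test never stops. Otherwise Wald's identity gives $\mathsf{WADD}^{P^*}(\tau_{\rm DR})\le(b+\max_iu_i)/I_n(r)$. By Lorden (1971), this delay is at least $(1-o(1))\log\gamma/I_n(r)$. Hence $b\ge(1-o(1))\log\gamma$.

When all observations have law $P$, the strong law gives $j^{-1}\max_{i\le j}S_i\to(\mathbb E_Pf)^+$. Thus $\liminf\tau_{\rm DR}/b\ge1/(\mathbb E_Pf)^+$ almost surely, and Fatou's lemma finishes the proof. ∎

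### 2.2. Assumptions and Standard Inequalities

A law $\pi$ satisfies $T_2(c)$ if $\mathsf W_2^2(\mu,\pi)\le2c\,\mathsf{KL}(\mu\|\pi)$ for all $\mu$.

**Assumption 2.1.** For constants $A,c,K\ge1$:

- $Q$ has density $q=e^{-V}$, with $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le A$;
- $P$ and $Q$ satisfy $T_2(c)$;
- $\mathsf{KL}(P\|Q)\le K$.

**Assumption 2.2** (used only in Section 5). $P$ has a positive $C^1$ density $p$, and $\mathbb E_P|\nabla\log(p/q)|^2\le K$.

The $T_2(c)$ condition is the one behind (1.1) for $s=2$. No product structure or log-concavity is assumed.

We use the following standard facts. For (F2) and (F3), see Bobkov and Götze (1999) and Otto and Villani (2000). For (F4) and (F5), see the latter and Ambrosio, Gigli, and Savaré (2008, Chapters 9–11).

- **(F1)** $\mathbb E_\mu\phi\le\mathsf{KL}(\mu\|\pi)+\log\mathbb E_\pi e^\phi$.
- **(F2)** Under $T_2(c)$, $\operatorname{Var}\phi\le c\,\mathbb E|\nabla\phi|^2$. For 1-Lipschitz $\phi$, also $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{ct^2/2}$.
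- **(F3)** If $\pi$ is $\alpha$-strongly log-concave, then $\mathsf W_2^2(\mu,\pi)\le\frac2\alpha\mathsf{KL}(\mu\|\pi)\le\alpha^{-2}\mathbb E_\mu|\nabla\log(d\mu/d\pi)|^2$.
- **(F4)** Let $\mu_t$ be the law of the diffusion $dX_t=-\nabla V(X_t)dt+\sqrt2\,d\zeta_t$, where $\zeta$ is a Brownian motion. Then $\mathsf{KL}(\mu_t\|Q)$ is nonincreasing and $\mathsf W_2^2(\mu_t,\mu_0)\le t\,\mathsf{KL}(\mu_0\|Q)$.
- **(F5)** Under both assumptions, $\mathsf{KL}(\mu\|Q)\ge\mathsf{KL}(P\|Q)-\sqrt K\,\mathsf W_2(\mu,P)-\frac A2\mathsf W_2^2(\mu,P)$.

Translate so that $Q$ has mean zero. Write $H=\mathbb E_QV$ and $w(y)=\sqrt d+|y|$. Constants $C$ may change from line to line. They depend only on $A,c,K$ and, from Section 4 on, on the constant $B$ introduced there.

By (F2), $\mathbb E_Q|X|^2\le cd$. Integration by parts gives $\mathbb E_Q\nabla V=0$ and $\mathbb E_Q\langle X,\nabla V(X)\rangle=d$. Hence $|\nabla V|\le Cw$. Every $\mu$ with $\mathsf{KL}(\mu\|Q)\le K$ therefore satisfies
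$$\mathsf W_2(\mu,Q)\le C,\qquad \mathbb E_\mu w^2\le Cd,\qquad|\mathbb E_\mu V-H|\le C\sqrt d.\tag{2.4}$$
By (F2) again, $\mathbb E_Pw^4+\mathbb E_Qw^4\le Cd^2$. Finally, integrating $q(x+z)\ge q(x)e^{-\langle\nabla V(x),z\rangle-A|z|^2/2}$ over $z$ gives
$$\sup q\le(A/2\pi)^{d/2}.\tag{2.5}$$

## 3. A Lower Bound on the Detection Delay for Every Radius

**Definition 3.1.** The change has *rank at most $k$*, where $k\ge1$, if there is an orthogonal projection $\Pi$ of rank $k$ such that $X-\Pi X$ has the same law under $P$ and $Q$.

Any translation of $Q$ has rank one. A change that preserves the joint law of $d-k$ coordinates has rank at most $k$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and the change has rank at most $k$. Let $n\ge1$, $\delta\in(0,1)$ and $L=k+\log(1/\delta)$. With probability at least $1-\delta$, simultaneously for all $s\in[1,2]$ and $r>0$,*
$$\mathbb E_Pf\le CL^2\,\frac{n^{4/d}}d.\tag{3.1}$$
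*On this event, for any thresholds with $\tau_{\rm DR}\in\mathcal C(\gamma)$,*
$$\liminf_{\gamma\to\infty}\frac{\mathsf{WADD}^P(\tau_{\rm DR})}{\log\gamma}\ge\frac{d\,n^{-4/d}}{CL^2}.$$
*Whenever $P\in\mathcal P_n$, the same lower bound holds for the minimax delay in (2.3).*

*Proof.* The delay bounds follow from (3.1), Lemma 2.1 and (2.3), because $I_n(r)\le\mathbb E_Pf$ when $P\in\mathcal P_n$. To prove (3.1), we show that the score $f$ responds at least as strongly to a slight contraction of $Q$ as to the true change.

We have $\mathbb E_Pf=\mathsf{KL}(P\|Q)-\mathsf{KL}(P\|P^*)\le K$. We may therefore assume that $d\ge2(K+1)$ and $\mathbb E_Pf>0$. Then $\lambda>0$ and $\mathsf{KL}(P\|P^*)\le K$.

*Step 1: the selected training point is typical.* Let $T(x)$ be the point $\omega_i$ attaining the maximum in (2.1). The $\omega_i$ are almost surely distinct. Ties then form a null set, since $|x-\omega_i|^s-|x-\omega_j|^s$ is nonconstant and analytic off two points. Differentiating (2.2) in $u_i$ gives $P^*(T=\omega_i)=1/n$. By data processing,
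$$\mathsf{KL}(T_\#P\|\widehat P_n)\le K.$$

Put $\rho=\mathbb E_Q|X|\le\sqrt{cd}$ and $\psi(y)=|\Pi y|^2+(|y|-\rho)^2$. By (F2), $\mathbb E_Q\psi\le c(k+1)$. The function $\sqrt\psi$ is $\sqrt2$-Lipschitz, so (2.4) gives $\mathbb E_P\sqrt\psi\le C\sqrt k$. Then (F2) gives $\mathbb E_Pe^{\psi/C}\le e^{Ck}$. By Markov's inequality, with probability at least $1-\delta$,
$$\frac1n\sum_ie^{\psi(\omega_i)/C}\le e^{Ck}/\delta.$$
This event does not involve $s$ or $r$. On it, (F1) yields $\mathbb E_P\psi(T)\le CL$.

*Step 2: contraction.* Couple $X\sim P$ and $X_0\sim Q$ so that $X-\Pi X=X_0-\Pi X_0$. Write $T=T(X)$ and $R=|X-T|$. For $0<\epsilon\le d^{-1/2}$,
$$|(1-\epsilon)X_0-T|^2=(1-\epsilon)|X_0-T|^2+\epsilon|T|^2-\epsilon(1-\epsilon)|X_0|^2\le(1-\epsilon)R^2+\Xi,$$
where
$$\Xi=|\Pi(X_0-T)|^2+\epsilon\big||T|^2-|X_0|^2\big|+\epsilon^2|X_0|^2.$$
Since $\big||y|^2-\rho^2\big|\le\psi(y)+2\rho\sqrt{\psi(y)}$, Step 1 gives $\mathbb E\Xi\le CL$.

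*Step 3: the training points are far away.* Let $R_0^2=dn^{-2/d}/(Ae^3)$, and let $\Omega$ be the union of the balls of radius $R_0$ around the $\omega_i$. Each ball has volume at most $(2\pi eR_0^2/d)^{d/2}$, so (2.5) gives $Q(\Omega)\le e^{-d}$. Applying (F1) to $d\mathbf 1_\Omega$ gives
$$P(\Omega)\le(K+1)/d\le1/2.\tag{3.2}$$
If $X\notin\Omega$, then $R\ge R_0$, and concavity of $z\mapsto z^{s/2}$ gives
$$|(1-\epsilon)X_0-T|^s-R^s\le\tfrac s2R^{s-2}(\Xi-\epsilon R^2)\le R_0^{s-2}(\Xi-\epsilon R_0^2/2).$$
If $X\in\Omega$, the left side is at most $\Xi^{s/2}$. By Hölder's inequality and $R_0^2\le d$,
$$\mathbb E[\Xi^{s/2}\mathbf 1_\Omega(X)]\le(\mathbb E\Xi)^{s/2}P(\Omega)^{1-s/2}\le CLR_0^{s-2}.$$
Thus, for a constant $C_1$,
$$\mathbb E|(1-\epsilon)X_0-T|^s-\mathbb ER^s\le R_0^{s-2}(C_1L-\epsilon R_0^2/4).\tag{3.3}$$

*Step 4: comparison of drifts.* Take $\epsilon=4C_1L/R_0^2$, so that $d\epsilon^2=CL^2n^{4/d}/d$. If $\epsilon>d^{-1/2}$, then (3.1) follows from $\mathbb E_Pf\le K$.

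Otherwise $\epsilon\le1/2$. Bound $f((1-\epsilon)X_0)$ from below by the term of (2.1) that is maximal at $X$. Then (3.3) gives $\mathbb E_Pf\le\mathbb Ef((1-\epsilon)X_0)$. By (F1), this is at most the divergence of the law of $(1-\epsilon)X_0$ from $Q$. That divergence is
$$\mathbb E[V((1-\epsilon)X_0)-V(X_0)]-d\log(1-\epsilon)\le-\epsilon d+\tfrac12Ac\,d\epsilon^2+d(\epsilon+\epsilon^2)\le Cd\epsilon^2.\qquad∎$$

**Remark 3.1.** For $d\ge2(K+1)$, (3.2) implies $\mathsf W_s(P,\widehat P_n)\ge R_0/2$ for every sample, without any rank condition. Since $\mathsf W_s(P,Q)\le\sqrt{2cK}$, the bound (1.1) applies only if $n\ge(d/C)^{d/2}$.

**Remark 3.2.** Theorem 3.1 concerns this test and this uncertainty set, and other uses of the training data can do better. For $Q=\mathcal N(0,I_d)$ and $P=\mathcal N(\theta,I_d)$, the CuSum test built on the sample mean $\bar\omega$ has drift $\frac12|\theta|^2-\frac12|\bar\omega-\theta|^2$. For fixed $|\theta|$, it needs only $n\gg d$.

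## 4. The Shape of the Wasserstein Uncertainty Set in High Dimension

From now on $s=2$, and we assume that for a constant $B$,
$$n\ge(d/B)^{d/4},\qquad\text{that is,}\qquad dn^{-4/d}\le B.\tag{4.1}$$
Define
$$\sigma^2=\frac{e^{2H/d}}{2\pi e}\,n^{-2/d},\qquad P^\flat=\Big(\mathrm{id}-\frac{\sigma^2}2\nabla V\Big)_\#P,\qquad\kappa=d\sigma^2+2\sigma^2(\mathbb E_PV-H).$$
By (2.5) and the Gaussian maximum entropy bound, $1/(eA)\le\sigma^2n^{2/d}\le c$. In particular $\sigma^2\le Cd^{-1/2}$. We take $d\ge d_0(A,c,K,B)$, large enough that $A\sigma^2\le1/2$ and $n\ge e^d$, and enlarge $d_0$ when needed.

**Theorem 4.1 (Pythagorean Formula).** *Under Assumption 2.1 and (4.1), for $d\ge d_0$,*
$$\mathbb E\sup_{\mu:\ \mathsf{KL}(\mu\|Q)\le K}\Big|\mathsf W_2^2(\mu,\widehat P_n)-\kappa-\mathsf W_2^2(\mu,P^\flat)\Big|\le Cd^{-1/12}.$$

The constant $\kappa$ can be of order $\sqrt d$, which is why the triangle inequality behind (1.1) gives nothing here. But $\kappa$ is common to all $\mu$, so it is harmless. What matters is the displacement from $P$ to $P^\flat$, which is of order $\sqrt d\,n^{-2/d}$.

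### 4.1. Two Kernels

Let $Q_\sigma=Q*\mathcal N(0,\sigma^2I_d)$ have density $e^{-U}$. Let $G_y$ be the conditional law of $X\sim Q$ given $X+\sigma Z=y$, where $Z$ is an independent standard normal vector. With $a(y)=U(y)-H+d/2$, the definition of $\sigma$ gives
$$\log\frac{dG_y}{dQ}(x)=\log n+a(y)-\frac{|x-y|^2}{2\sigma^2}.\tag{4.2}$$
The law $G_y$ is $(\sigma^{-2}-A)$-strongly log-concave, so (F3) gives
$$(1-A\sigma^2)\,\mathsf W_2^2(\mu,G_y)\le2\sigma^2\,\mathsf{KL}(\mu\|G_y).\tag{4.3}$$
We write $PG=\int G_y\,P(dy)$, and similarly for other measures and kernels. Throughout, $Y\sim P$. The next two lemmas are proved in the Appendix.

**Lemma 4.1.**

1. *$\mathsf W_2\big(G_y,\mathcal N(y-\sigma^2\nabla V(y),\sigma^2I_d)\big)\le C\sigma^3w(y)$ and $|\nabla(U-V)|\le C\sigma w$.*
2. *$\mathsf W_2(PG,P^\flat)\le C\sigma$.*
3. *$|\mathbb E_P(U-V)|+\mathsf{KL}(P\|Q_\sigma)\le Cd^{1/4}$ and $\operatorname{Var}_PU\le Cd$.*

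The log-density (4.2) fluctuates around $\log n$ on the scale $\sqrt d$, which is too much for soft covering. Conditioning $G_y$ on a thin spherical shell removes the fluctuation at small cost.

**Lemma 4.2.** *Let $\ell=d^{1/3}$. There is a kernel $M$ such that:*

1. *$h(y,x):=\frac{dM_y}{dQ}(x)\le ne^{-\ell}$;*
2. *$\sigma^2\,\mathbb E\,\mathsf{KL}(M_Y\|G_Y)\le Cd^{-1/6}$;*
3. *$D(y):=\int|x-y|^2M_y(dx)$ satisfies $\mathbb E\big(D(Y)-2\sigma^2a(Y)\big)^+\le Cd^{-1/6}$;*
4. *$\mathbb E\int|x-Y|^4M_Y(dx)\le Cd^2$.*

### 4.2. Proof of Theorem 4.1

Put $\widehat\kappa=\frac{2\sigma^2}n\sum_ia(\omega_i)$ and $\widehat D=\frac1n\sum_iD(\omega_i)$. By Lemmas 4.1(3) and 4.2(3),
$$\mathbb E|\widehat\kappa-\kappa|+\mathbb E(\widehat D-\widehat\kappa)^+\le Cd^{-1/6}.\tag{4.4}$$

*Step 1: soft covering.* Let $\widehat h(x)=\frac1n\sum_ih(\omega_i,x)$ and $\bar h(x)=\mathbb Eh(Y,x)$. These are the densities of $\widehat P_nM$ and $PM$ with respect to $Q$. Lemma 4.2(1) gives $\operatorname{Var}\widehat h(x)\le e^{-\ell}\bar h(x)$.

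We use the bound $\mathsf W_2^2(\mu,\mu')\le2\int|x|^2d|\mu-\mu'|$ (Villani 2003, Proposition 7.10). With Cauchy–Schwarz, it yields
$$\mathbb E\,\mathsf W_2^2(\widehat P_nM,PM)\le2e^{-\ell/2}\int|x|^2\bar h^{1/2}dQ\le Cd\,e^{-\ell/2}.$$
By joint convexity, both $\mathsf W_2^2(PM,PG)$ and $\mathbb E\,\mathsf W_2^2(\widehat P_nM,\widehat P_nG)$ are at most $\mathbb E\,\mathsf W_2^2(M_Y,G_Y)$. This is at most $Cd^{-1/6}$ by (4.3) and Lemma 4.2(2).

Set $\Delta_1=\mathsf W_2(\widehat P_nG,P^\flat)$ and $\Delta_2=\mathsf W_2(\widehat P_nM,P^\flat)$. Lemma 4.1(2) now gives
$$\mathbb E\Delta_1^2+\mathbb E\Delta_2^2\le Cd^{-1/6}.\tag{4.5}$$

*Step 2: approximate orthogonality.* Let $(Y,X')$ have law $P(dy)M_y(dx)$, and put $m(x)=\mathbb E[X'-Y\mid X'=x]$. Compare this joint law with $Q_\sigma(dy)G_y(dx)$, under which $y$ given $x$ is $\mathcal N(x,\sigma^2I_d)$. The chain rule, applied in both orders, gives
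$$\mathsf{KL}(P\|Q_\sigma)+\mathbb E\,\mathsf{KL}(M_Y\|G_Y)\ge\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Y\mid X')\,\|\,\mathcal N(X',\sigma^2I_d)\big)\ge\frac{\mathbb E|m(X')|^2}{2\sigma^2}.$$
Hence $\mathbb E|m(X')|^2\le Cd^{-1/6}$.

Let $\widehat m$ be the same conditional mean under $\widehat P_n(dy)M_y(dx)$. For fixed $x$,
$$\widehat h(x)\big(\widehat m(x)-m(x)\big)=\frac1n\sum_ih(\omega_i,x)\big(x-\omega_i-m(x)\big)$$
is an average of independent centered vectors. Its second moment is at most $e^{-\ell}\,\mathbb E[h(Y,x)|x-Y|^2]$. Therefore
$$\mathbb E\int|\widehat m-m|\,\widehat h\,dQ\le C\sqrt d\,e^{-\ell/2}.$$
Jensen's inequality and Lemma 4.2(4) give $\mathbb E\int|\widehat m-m|^4\,\widehat h\,dQ\le Cd^2$. By Hölder's inequality, $\mathbb E\int|\widehat m-m|^2\,\widehat h\,dQ\le Cd\,e^{-\ell/3}$. Thus $\Delta_3=\|\widehat m\|_{L^2(\widehat P_nM)}$ satisfies
$$\mathbb E\Delta_3^2\le Cd^{-1/6}.\tag{4.6}$$

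Now fix the sample and a law $\mu$ with $\mathsf{KL}(\mu\|Q)\le K$. Write $W=\mathsf W_2(\mu,P^\flat)$. By (2.4) and $\sigma^2\sqrt d\le C$, we have $W\le C$.

*Step 3: upper bound.* Draw $(\widehat Y,\widehat X)$ from $\widehat P_n(dy)M_y(dx)$. Couple $X\sim\mu$ optimally with $\widehat X$, independently of $\widehat Y$ given $\widehat X$. Expanding the square gives
$$\begin{aligned}\mathsf W_2^2(\mu,\widehat P_n)&\le\mathbb E|X-\widehat X|^2+2\mathbb E\langle X-\widehat X,\widehat m(\widehat X)\rangle+\widehat D\\&\le(W+\Delta_2)^2+2(W+\Delta_2)\Delta_3+\widehat D.\end{aligned}$$

*Step 4: lower bound.* Take an optimal coupling of $\mu$ and $\widehat P_n$, and let $\mu_i$ be the conditional law given $\omega_i$. Since $\mu_i\le n\mu$, we have $\frac1n\sum_i\mathsf{KL}(\mu_i\|Q)\le\log n+K$. By (4.2),
$$\frac1n\sum_i\mathsf{KL}(\mu_i\|G_{\omega_i})\le K+\frac{\mathsf W_2^2(\mu,\widehat P_n)-\widehat\kappa}{2\sigma^2}.$$
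Inequality (4.3) and joint convexity then give
$$\begin{aligned}\mathsf W_2^2(\mu,\widehat P_n)&\ge\widehat\kappa+(1-A\sigma^2)\mathsf W_2^2(\mu,\widehat P_nG)-2\sigma^2K\\&\ge\widehat\kappa+W^2-C\Delta_1-C\sigma^2.\end{aligned}$$

None of $\widehat\kappa,\widehat D,\Delta_1,\Delta_2,\Delta_3$ depends on $\mu$. The theorem follows from (4.4)–(4.6). ∎

## 5. The Smallest Valid Radius and Its Minimax Delay

The smallest radius for which $P\in\mathcal P_n$ is $r_*=\mathsf W_2(P,\widehat P_n)$. Among radii that cover $P$, it gives the least minimax delay. Define
$$\beta=\frac{\sigma^2}2\big(\mathbb E_Q|\nabla V|^2\big)^{1/2},\qquad\Phi(x)=\inf\{\mathsf{KL}(\mu\|Q):\mathsf W_2^2(\mu,P^\flat)\le x\}.$$
The estimates of Section 2.2 give $d/c\le\mathbb E_Q|\nabla V|^2\le Cd$. So $\beta$ is within constant factors of $\sqrt d\,n^{-2/d}$. With $\eta=d^{-1/24}$, let
$$\widehat r^{\,2}=d\sigma^2+2\sigma^2\Big(\frac1n\sum_iV(\omega_i)-H\Big)+\beta^2+\eta.$$
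This quantity depends only on $Q$ and the training data.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 and condition (4.1) hold, with $A,c,K,B$ fixed and $d\to\infty$. Then $\widehat r^{\,2}\ge r_*^2$ with probability tending to one, and*
$$\sup_{r_*\le r\le\widehat r}|I_n(r)-\Phi(\beta^2)|\to0\quad\text{in probability}.$$
*Moreover, $|\Phi(\beta^2)-\mathsf{KL}(P\|Q)|\le C\sqrt d\,n^{-2/d}$.*

*In particular, suppose that $dn^{-4/d}\to0$ and $\mathsf{KL}(P\|Q)$ is bounded away from zero. Then the first-order worst-case delay of the DR-CuSum test with radius $\widehat r$, divided by $\log\gamma/\mathsf{KL}(P\|Q)$, tends to one in probability.*

*Proof.* For $|t|\le\sigma^2/2$, the map $g_t=\mathrm{id}+t\nabla V$ is a 2-Lipschitz diffeomorphism and the gradient of a convex function. A change of variables, Taylor's formula and integration by parts give
$$\begin{aligned}\mathsf{KL}((g_t)_\#P\|Q)-\mathsf{KL}(P\|Q)&=\mathbb E_P[V\circ g_t-V-\log\det(I_d+t\nabla^2V)]\\&\le t\,\mathbb E_P[|\nabla V|^2-\operatorname{tr}\nabla^2V]+Ct^2d\\&=t\,\mathbb E_P\langle\nabla V,\nabla\log(p/q)\rangle+Ct^2d\le C\beta.\end{aligned}\tag{5.1}$$
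Gradients of convex functions are optimal transport maps, and $\nabla V$ is Lipschitz. Hence
$$\mathsf W_2(P,P^\flat)=\tfrac{\sigma^2}2\|\nabla V\|_{L^2(P)}=\beta+O(\sigma^2)\le C\beta.$$
By (5.1) and (F5), for $0\le x\le\beta^2+2$,
$$\mathsf{KL}(P\|Q)-C(\sqrt x+\beta)\le\Phi(x)\le\Phi(0)\le\mathsf{KL}(P\|Q)+C\beta.\tag{5.2}$$
This proves the bound on $\Phi(\beta^2)$.

We have $\operatorname{Var}_PV\le Cd$ by (F2). So Theorem 4.1 and Markov's inequality show that the following hold with probability tending to one:

- the supremum in Theorem 4.1 is at most $\eta/4$;
- $|r_*^2-\kappa-\beta^2|\le\eta/2$;
- $|\widehat r^{\,2}-\kappa-\beta^2-\eta|\le\eta/2$.

On this event $\widehat r\ge r_*$. Fix $r\in[r_*,\widehat r]$. For any $\mu$ with $\mathsf{KL}(\mu\|Q)\le K$,
$$\mathsf W_2^2(\mu,P^\flat)\le\beta^2-2\eta\ \Longrightarrow\ \mu\in\mathcal P_n\ \Longrightarrow\ \mathsf W_2^2(\mu,P^\flat)\le\beta^2+2\eta.$$
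Since $I_n(r)\le\mathsf{KL}(P\|Q)\le K$, it follows that
$$\Phi(\beta^2+2\eta)\le I_n(r)\le\min\{\mathsf{KL}(P\|Q),\Phi(\beta^2-2\eta)\},\tag{5.3}$$
where $\Phi=\infty$ at negative arguments.

Taking mixtures shows that $\Phi$ is convex. It is also nonincreasing with values in $[0,C]$ on $[0,\infty)$, so its slope at $x>0$ is at most $C/x$ in absolute value. If $\beta^2\ge\sqrt\eta$, then (5.3) gives $|I_n(r)-\Phi(\beta^2)|\le C\sqrt\eta$. If $\beta^2<\sqrt\eta$, then (5.2) and (5.3) place both quantities within $C\eta^{1/4}$ of $\mathsf{KL}(P\|Q)$. The last assertion follows from (2.3). ∎

**Example 5.1.** Let $Q=\mathcal N(0,I_d)$ and $P=\mathcal N(\theta,(1+z/\sqrt d)^2I_d)$, with $|\theta|=\vartheta$ and $z$ fixed. Both assumptions hold for large $d$, and $\mathsf{KL}(P\|Q)\to\vartheta^2/2+z^2$. Here $\beta=\frac12\sqrt d\,n^{-2/d}$. Suppose that $\beta\to\beta_0<\infty$.

The law $P^\flat$ is an isotropic Gaussian with mean $(1-\sigma^2/2)\theta$ and total variance $(\sqrt d+z-\beta_0+o(1))^2$. Among laws with a given mean and total variance $(\sqrt d+y)^2$, the isotropic Gaussian minimizes both $\mathsf{KL}(\cdot\|Q)$ and $\mathsf W_2(\cdot,P^\flat)$. The optimal mean is parallel to $\theta$. Hence, in probability,
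$$I_n(r_*)\to\min\Big\{\frac{x^2}2+y^2:\ (x-\vartheta)^2+(y-z+\beta_0)^2\le\beta_0^2\Big\}.\tag{5.4}$$

*Mean shift* ($z=0$, $\vartheta>0$). The constraint forces $|y|\ge(x-\vartheta)^2/(2\beta_0)$. For $\beta_0\ge\vartheta$, the point $x=0$, $y=\sqrt{\beta_0^2-\vartheta^2}-\beta_0$ is feasible. So the minimizing $x$ tends to zero as $\beta_0\to\infty$, and (5.4) is asymptotic to $\vartheta^4/(4\beta_0^2)$. Since $4\beta^2=dn^{-4/d}$, the order in Theorem 3.1 is attained.

*Variance increase* ($\vartheta=0$, $z>0$). The limit is $((z-2\beta_0)^+)^2$. If $2\beta_0>z$, then $(z-\beta_0)^2<\beta_0^2$. By Theorem 4.1, with probability tending to one, every $\mathsf W_2$ ball around $\widehat P_n$ that contains $P$ also contains $Q$. The minimax delay is then at least $\gamma$.

*Variance decrease* ($\vartheta=0$, $z<0$). The limit is $z^2$ for every $\beta_0$, so nothing is lost. The dependence on the rank therefore cannot be dropped from Theorem 3.1.

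Under (4.1), the loss comes entirely from the displacement of $P$ to $P^\flat$. Since $Q$ is known, the displacement can be undone.

**Corollary 5.1 (Recentering).** *Under the conditions of Theorem 5.1, replace each $\omega_i$ by $\omega_i^\sharp=\omega_i+\frac{\sigma^2}2\nabla V(\omega_i)$, and use the squared radius*
$$d\sigma^2+2\sigma^2\Big(\frac1n\sum_iV(\omega_i^\sharp)-H\Big)+\eta.$$
*With probability tending to one, the resulting ball contains $P$, and its minimum divergence from $Q$ is at least $\mathsf{KL}(P\|Q)-C\sqrt\eta$.*

*Proof.* The $\omega_i^\sharp$ are independent samples from $P^\sharp=(g_{\sigma^2/2})_\#P$. This law satisfies $T_2(4c)$, and $\mathsf{KL}(P^\sharp\|Q)\le C$ by (5.1). So Theorem 4.1 applies to it, with larger constants and the same $\sigma$.

Since $|g_{-t}(g_t(y))-y|\le At^2|\nabla V(y)|$, we have $\mathsf W_2((P^\sharp)^\flat,P)\le C\sigma^2$. As in the preceding proof, Markov's inequality shows that, with probability tending to one, the ball contains $P$, and each of its members with $\mathsf{KL}(\mu\|Q)\le K$ has $\mathsf W_2^2(\mu,P)\le2\eta$. Now apply (F5). ∎

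## 6. Conclusion

Consider changes of bounded rank that satisfy Assumptions 2.1 and 2.2 and whose divergence is bounded away from zero. For these, the sample requirement $(d/C)^{d/2}$ behind (1.1) can be lowered to essentially its square root, and no further. An explicit radius makes the DR-CuSum test asymptotically efficient when $n^{4/d}/d\to\infty$. When $n^{4/d}/d\to0$, its efficiency tends to zero for every radius and every order in $[1,2]$.

Theorem 3.1 holds for all $n$ and $d\ge2$. The exact formulas are large-$d$ statements for order two, and we have not optimized their error rates. Two questions remain open: the exact limit for other orders, and the sample size at which the recentered test ceases to be efficient.

## References

Ambrosio, L., N. Gigli, and G. Savaré. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed. Birkhäuser.

Bai, Y., X. Wu, and A. Özgür. 2020. "Information constrained optimal transport: From Talagrand, to Marton, to Cover." arXiv:2008.10249.

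Blanchet, J., Y. Kang, and K. Murthy. 2019. "Robust Wasserstein profile inference and applications to machine learning." *Journal of Applied Probability* 56: 830–857.

Bobkov, S. G., and F. Götze. 1999. "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities." *Journal of Functional Analysis* 163: 1–28.

Dudley, R. M. 1969. "The speed of mean Glivenko–Cantelli convergence." *Annals of Mathematical Statistics* 40: 40–50.

Freirich, D., T. Michaeli, and R. Meir. 2021. "A theory of the distortion-perception tradeoff in Wasserstein space." In *NeurIPS*.

Gao, R. 2023. "Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality." *Operations Research* 71: 2291–2306.

González-Sanz, A., G. Mordant, and S. Sheng. 2026. "Empirical optimal transport potentials: Fast rates and a functional central limit theorem." arXiv:2608.00649.

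Han, T. S., and S. Verdú. 1993. "Approximation theory of output statistics." *IEEE Transactions on Information Theory* 39: 752–772.

Hyvärinen, A. 2024. "A noise-corrected Langevin algorithm and sampling by half-denoising." arXiv preprint.

Kloeckner, B. 2018. "Empirical measures: Regularity is a counter-curse to dimensionality." arXiv:1802.04038.

Kostina, V., and S. Verdú. 2012. "Fixed-length lossy compression in the finite blocklength regime." *IEEE Transactions on Information Theory* 58: 3309–3338.

Lorden, G. 1971. "Procedures for reacting to a change in distribution." *Annals of Mathematical Statistics* 42: 1897–1908.

Manole, T., and J. Niles-Weed. 2024. "Sharp convergence rates for empirical optimal transport with smooth costs." *Annals of Applied Probability* 34: 1108–1135.

Molloy, T. L., and J. J. Ford. 2017. "Misspecified and asymptotically minimax robust quickest change detection." *IEEE Transactions on Signal Processing* 65: 5730–5742.

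Moustakides, G. V. 1986. "Optimal stopping times for detecting changes in distributions." *Annals of Statistics* 14: 1379–1387.

Otto, F., and C. Villani. 2000. "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality." *Journal of Functional Analysis* 173: 361–400.

Page, E. S. 1954. "Continuous inspection schemes." *Biometrika* 41: 100–115.

Saldi, N., T. Linder, and S. Yüksel. 2015. "Output constrained lossy source coding with limited common randomness." *IEEE Transactions on Information Theory* 61: 4984–4998.

Unnikrishnan, J., V. V. Veeravalli, and S. P. Meyn. 2011. "Minimax robust quickest change detection." *IEEE Transactions on Information Theory* 57: 1604–1614.

Villani, C. 2003. *Topics in Optimal Transportation*. American Mathematical Society.

Wyner, A. D. 1975. "The common information of two dependent random variables." *IEEE Transactions on Information Theory* 21: 163–179.

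Xie, L., Y. Liang, and V. V. Veeravalli. 2023. "Distributionally robust quickest change detection using Wasserstein uncertainty sets." arXiv:2309.16171. Conference version in *AISTATS* 2024. Result numbers refer to the arXiv version.

## Appendix: Proofs for Section 4.1

We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and use $\sigma^2\sqrt d\le C$ throughout.

*Proof of Lemma 4.1.* (1) Let $\Gamma_y$ be the stated Gaussian law and let $X\sim G_y$. Then $\nabla\log(dG_y/d\Gamma_y)(x)=\nabla V(y)-\nabla V(x)$, so (F3) gives
$$\mathsf W_2(G_y,\Gamma_y)\le A\sigma^2\|X-y\|_2.$$
Also $\|X-y\|_2\le\mathsf W_2(G_y,\Gamma_y)+\sigma\sqrt d+\sigma^2|\nabla V(y)|$. Since $A\sigma^2\le1/2$, we obtain $\|X-y\|_2\le C\sigma w(y)$, and the first claim follows. Differentiating the convolution gives $\nabla U(y)=\mathbb E\nabla V(X)$, which proves the second.

(2) Run the diffusion in (F4) from $X_0\sim P$ until time $t=\sigma^2/2$. Then
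$$X_t=X_0+\sigma Z-\int_0^t\nabla V(X_v)\,dv,\tag{A.1}$$
with $Z$ standard normal and independent of $X_0$. By (F4) and (2.4), $\|\nabla V(X_v)\|_2\le C\sqrt d$. Hence $\|X_v-X_0\|_2\le C\sigma\sqrt d$ for $v\le t$, and
$$\big\|X_t-t\nabla V(X_t)-\big(X_0-\sigma^2\nabla V(X_0)+\sigma Z\big)\big\|_2\le C\sigma^3\sqrt d\le C\sigma.$$
By part (1), the law of $X_0-\sigma^2\nabla V(X_0)+\sigma Z$ is within $C\sigma$ of $PG$ in $\mathsf W_2$. By (F4), the law of $X_t$ is within $\sqrt{tK}$ of $P$. Since $\mathrm{id}-t\nabla V$ is 2-Lipschitz, the law of $X_t-t\nabla V(X_t)$ is within $C\sigma$ of $P^\flat$. The triangle inequality proves the claim.

(3) Starting (A.1) from the stationary law $Q$ shows that $\mathsf W_2(Q_\sigma,Q)\le Ct\sqrt d\le C$. Hence $\mathsf W_2(P,Q_\sigma)\le C$.

Let $\phi=U-V$. Then $\mathbb E_{Q_\sigma}\phi=-\mathsf{KL}(Q_\sigma\|Q)\le0$ and $|\nabla\phi|\le C\sigma w$. An optimal coupling of $P$ and $Q_\sigma$ therefore gives
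$$\mathbb E_P\phi\le C\sigma\sqrt d\le Cd^{1/4}.$$
The identity $0\le\mathsf{KL}(P\|Q_\sigma)=\mathsf{KL}(P\|Q)+\mathbb E_P\phi$ now proves the first claim. The variance bound follows from (F2) and $|\nabla U|\le Cw$. ∎

*Proof of Lemma 4.2.* *Typical centers.* By (F2), choose $C_0$ with $P(|Y|>C_0\sqrt d)\le e^{-d}$. Let
$$\mathcal G=\{y:|y|\le C_0\sqrt d,\ |a(y)-d/2|\le\sqrt d\log d\}.$$
By (2.4) and Lemma 4.1(3), $|\mathbb Ea(Y)-d/2|\le C\sqrt d$.

Let $\tilde a$ be the composition of $a$ with the projection onto the ball of radius $C_0\sqrt d$. It is $C\sqrt d$-Lipschitz, agrees with $a$ on the ball, and satisfies $|a-\tilde a|\le Cw^2$. Thus $\mathbb E|a(Y)-\tilde a(Y)|\le Cd\,e^{-d/2}$. Applying (F2) to $\tilde a$ gives, for $d\ge d_0$,
$$P(\mathcal G^c)\le e^{-d}+2e^{-(\log d)^2/C}\le d^{-10}.$$
By Cauchy–Schwarz,
$$\mathbb E\big[(w(Y)^2+|a(Y)|)\mathbf 1_{\mathcal G^c}(Y)\big]\le Cd^{-4}.\tag{A.2}$$

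*The mass of a shell.* Fix $y\in\mathcal G$, let $X\sim G_y$, and put $\xi=|X-y|^2/(2\sigma^2)$. By Lemma 4.1(1), we can write
$$(X-y)/\sigma=Z-\sigma\nabla V(y)+Z',$$
with $Z$ standard normal and $\|Z'\|_2\le C$. Since $\sigma^2|\nabla V(y)|^2\le C\sqrt d$, expanding the square gives $\mathbb E|\xi-d/2|\le C\sqrt d$. So $\xi$ lies in
$$\mathcal J=[d/2-2\sqrt d\log d,\ d/2+2\sqrt d\log d]$$
with probability at least $1/2$.

In polar coordinates, the density of $\xi$ is
$$\chi(z)\propto z^{d/2-1}e^{-z}\int_{\mathbb S^{d-1}}e^{-V(y+\sigma\sqrt{2z}\,v)}\,dv.$$
For $z\in\mathcal J$, we have $|\nabla V|\le C\sqrt d$ at every point in this integral. Therefore
$$|(\log\chi)'(z)|\le\Big|\frac{d/2-1}z-1\Big|+\frac{C\sigma\sqrt d}{\sqrt{2z}}\le C\Big(\frac{\log d}{\sqrt d}+\sigma\Big).$$
So $\log\chi$ varies by at most $Cd^{1/4}\log d$ on $\mathcal J$. For $d\ge d_0$, every unit subinterval of $\mathcal J$ thus has probability at least
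$$\frac{e^{-Cd^{1/4}\log d}}{8\sqrt d\log d}\ge e^{-\ell}.$$

*The kernel.* For $y\in\mathcal G$, let $M_y$ be $G_y$ conditioned on $\xi\in[a(y)+2\ell,\ a(y)+2\ell+1]$. This interval lies in $\mathcal J$. By (4.2) and the last display,
$$h(y,x)\le ne^{-2\ell}e^{\ell}=ne^{-\ell},\qquad\mathsf{KL}(M_y\|G_y)\le\ell.$$
On the support of $M_y$, we also have $|x-y|^2\le2\sigma^2(a(y)+2\ell+1)\le Cd$.

For $y\notin\mathcal G$, let $M_y=Q$, so that $h=1\le ne^{-\ell}$. Since $dG_y/dQ\ge e^{-|x-y|^2/(2\sigma^2)}$, we have
$$2\sigma^2\,\mathsf{KL}(Q\|G_y)\le D(y)\le Cw(y)^2.$$
Also $\int|x-y|^4Q(dx)\le Cw(y)^4$.

All four claims now follow from (A.2), the bound $\mathbb E_Pw^4\le Cd^2$, and $\sigma^2\ell\le Cd^{-1/6}$. ∎
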